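# A Data-Rate Theorem for Unstable Zeros in Non-smooth Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulators for non-smooth non-periodic signals are built from solutions of the quasi-regulator equations. If the plant has unstable zeros, these solutions depend on the entire future of the signal. This paper determines how much information about that future is needed. We consider a known square linear plant of relative degree zero or one, and a compact shift-invariant family of bounded signals of entropy $h$. The family satisfies a separation condition, which holds for common digital and analog pulse trains. The regulator measures the plant state and the signal exactly, and receives coded advance information. For almost every such plant, the infimal information rate for asymptotic regulation is the smaller of $h$ and the sum of the real parts of the unstable zeros. Convergence with exponent $\alpha$ costs, in addition, $\alpha$ times a Kaplan–Yorke dimension. No finite preview window lowers these rates. Exceptional plants exist. For pulse-width modulated or triangular waves with continuously variable timing that excite all unstable zeros, the formula holds for every stabilizable plant in the class that has no imaginary zeros.

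## 1. Introduction

The aim of output regulation is to drive an error to zero in the presence of references and disturbances. When these signals come from a linear time-invariant exosystem, the regulator equations can be solved provided that no zero of the plant is an eigenvalue of the exosystem (Francis, 1977). Zeros in the right half-plane are then no obstacle in themselves, because the present state of the exosystem determines its future.

Pulse-width modulated (PWM) signals and irregular triangular waves lack this property. Niu, Astolfi and Scarciotti (2025) model such signals by an explicit generator $\omega(t)=\Lambda(t,0)\omega_0$. For relative degree zero or one, Niu et al. (2026) characterize the solvability of the associated quasi-regulator equations by a non-smooth non-resonance condition. It asks that the zero dynamics have a bounded response from *some* initial condition. For a minimum-phase plant, any initial condition works. With unstable zeros and bounded signals, the unstable part of the initial condition is unique, and it is an integral over the whole future of $\Lambda$. The equations can therefore be solvable while their solution is unavailable to a regulator that learns the switching times as they occur. This raises the question of how much must be known in advance.

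It is well known that preview helps a non-minimum-phase plant, see, *e.g.*, Devasia et al. (1996), Zou and Devasia (1999) and Chen et al. (2001). Those works measure preview by its duration. Martins et al. (2007) extend Bode's integral to preview sent over a channel of finite capacity, and Okano et al. (2009) relate unstable zeros to an entropic sensitivity bound. Neither gives a rate threshold for asymptotic regulation. Such thresholds are known for stabilization, where they are set by the unstable *poles* (Nair and Evans, 2003; Tatikonda and Mitter, 2004; Colonius, 2012).

This paper establishes the corresponding theorem for the unstable *zeros* $z_1,\dots,z_d$. Under the assumptions of Section 2, and for almost every plant, the infimal rate of advance information that allows $e^{\alpha t}e(t)\to0$ is

$$
\min\Big\{h,\ \sum_{i=1}^d\operatorname{Re}z_i\Big\}+\alpha\,d_L .
$$

Here $h$ is the entropy of the signal family, and $d_L\le d$ is an explicit dimension of the type introduced by Kaplan and Yorke (1979). The lower bound applies to all measurable regulators, including nonlinear and infinite-dimensional ones.

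The main difficulty is this lower bound. For digital signals, the initial conditions to be communicated form a fractal set with heavy overlaps, so the volume argument used for poles does not apply. The simplest instance is a Bernoulli convolution. Dimension formulas are known for self-similar measures on the line (Hochman, 2014), for ergodic measures on self-similar subsets of the line (Jordan and Rapaport, 2021), and for independent symbols with several real contraction rates (Rapaport and Ren, 2024). In those settings the exceptional sets are smaller than ours. We need several zeros, possibly complex, together with general ergodic signals, and we give a direct proof that uses none of these results.

Section 2 formulates the problem. Section 3 constructs a regulator, derives the matching lower bound and proves the main theorems. Section 4 concludes.

**Notation.** Logarithms are natural, and rates are in nats per unit time. The letter $c$ denotes constants that may change from line to line. We write $a_+=\max\{a,0\}$, and $\operatorname{col}$ for vertical stacking. The σ-algebra generated by $X$ is $\sigma(X)$, and measurability of random variables is understood up to null sets. The unit shift is $(\mathcal S\omega)(t)=\omega(t+1)$.

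## 2. Preliminaries and the Preview Problem

Consider, for $t\ge0$, the system

$$
\dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega, \tag{1}
$$

with $x(t)\in\mathbb R^n$, $u(t),e(t)\in\mathbb R^m$ and $\omega(t)\in\mathbb R^\nu$. The generator of $\omega$ is known only to belong to a family, which we describe by the set $\mathcal W$ of signals it can produce. Signals are defined on all of $\mathbb R$. The restriction of $\omega$ to $t<0$ is its *history*, and $w_k=\omega(k+\cdot)|_{[0,1)}$ is its $k$-th *segment*.

**Assumption 1.** The set $\mathcal W$ is non-empty and consists of piecewise continuous, right-continuous signals with a common bound. It is compact in $L^2_{\rm loc}(\mathbb R)$, and $\mathcal S\mathcal W=\mathcal W$.

**Definition 1** (Entropy). Let $N(k)$ be the supremum, over all histories, of the number of different strings $(w_0,\dots,w_{k-1})$ produced by signals of $\mathcal W$ with that history. The entropy of $\mathcal W$ is

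$$
h=h(\mathcal W)=\lim_{k\to\infty}\tfrac1k\log N(k)\in[0,\infty].
$$

The limit exists because $N(k+l)\le N(k)N(l)$. This quantity is a version of the preimage entropy of Hurley (1995).

Call a non-empty compact shift-invariant set $\mathcal V\subset\mathcal W$ *separated* if there are $\rho>0$ and an integer $L\ge1$ with the following property: two signals of $\mathcal V$ that have the same history, and are at distance less than $\rho$ in $L^2[0,L]$, have the same segment $w_0$.

**Assumption 2.** The entropy $h(\mathcal W)$ is the supremum of $h(\mathcal V)$ over the separated sets $\mathcal V\subset\mathcal W$.

The following families satisfy both assumptions.

- *Digital pulse trains.* Let $\omega(k+\tau)=p_{a_k}(\tau)\omega_0$ for $\tau\in[0,1)$, with $\|\omega_0\|\le1$, finitely many distinct non-singular matrix pulses $p_a$, and $(a_k)$ in a subshift. A generic fixed $\omega_0$ gives a separated set, and $h$ is the topological entropy of the subshift.
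- *Square waves with arbitrary switching times and a minimum dwell time.* Here $h=\infty$. Restricting the switching times to $\frac1j\mathbb Z$ gives separated sets whose entropies diverge with $j$.
- *Smooth autonomous exosystems on a compact invariant set.* Here $N(k)=1$ and $h=0$.

For the plant we take the two relative degrees for which Niu et al. (2026) characterize solvability.

**Assumption 3.** The pair $(A,B)$ is stabilizable, system (1) has no invariant zeros on the imaginary axis, and one of the following holds.

(a) $D$ is invertible.

(b) $D=0$ and $CB$ is invertible. Moreover, for each $\omega\in\mathcal W$, the function $Q\omega$ is continuous and piecewise $\mathcal C^1$ with bounded derivative.

In both cases, the zero dynamics take the form

$$
\dot\eta=A_z\eta+B_ze+G\omega . \tag{2}
$$

In case (a), $\eta=x$, $B_z=BD^{-1}$, $A_z=A-B_zC$ and $G=P-B_zQ$. In case (b), choose $B^\perp\in\mathbb R^{(n-m)\times n}$ of full rank with $B^\perp B=0$, so that $\operatorname{col}(B^\perp,C)$ is invertible. Then $\eta=B^\perp x$, the matrices $A_z,B_z$ are defined by $B^\perp A=A_zB^\perp+B_zC$, and $G=B^\perp P-B_zQ$. The eigenvalues of $A_z$ are the invariant zeros. For fixed $B,C,D,Q$, the map $(A,P)\mapsto(A_z,G)$ is affine and onto.

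List the unstable zeros $z_1,\dots,z_d$ with multiplicity, so that their real parts satisfy $0<\chi_1\le\dots\le\chi_d$. In real Jordan coordinates, ordered accordingly, the unstable part of (2) is

$$
\dot\eta_u=Z\eta_u+B_ue+G_u\omega . \tag{3}
$$

For all $t\in\mathbb R$ and $y\in\mathbb R^d$,

$$
|(e^{Zt}y)_i|\le c(1+|t|)^d\,e^{\chi_it}\max\{|y_j|:\chi_j=\chi_i\}. \tag{4}
$$

Call $i$ a *break index* if $i=d$ or $\chi_i<\chi_{i+1}$. For such $i$, the first $i$ equations of (3) do not involve the other components of $\eta_u$.

When $e\equiv0$, equation (3) becomes

$$
\dot\pi=Z\pi+G_u\omega , \tag{5}
$$

whose only solution bounded on $t\ge0$ is

$$
\pi(t)=-\int_t^\infty e^{Z(t-\tau)}G_u\,\omega(\tau)\,d\tau . \tag{6}
$$

From now on $\pi$ denotes this solution. The vector $\pi(0)$ corresponds to the initial condition whose existence is required by the non-smooth non-resonance condition.

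**Definition 2** (Preview scheme). A preview scheme of rate $R\ge0$ and window $T\in\{0,1,2,\dots\}$ consists of two Borel maps. The *encoder* maps each $\omega\in\mathcal W$ to an infinite binary string. The *regulator* produces a locally integrable input, where $u(t)$ may depend on $t$, on $x(0)$, on $\omega|_{(-\infty,t+T]}$, and on the first $\lfloor Rt/\log2\rfloor$ bits of the string.

The encoder represents a device that knows the signal in advance, such as the one that schedules the pulses. The definition covers causal feedback from $x$ and $e$, since the regulator can reconstruct both.

**Problem 1.** Given $\alpha\ge0$ and $T$, find the infimum $R_T^*(\alpha)$ of the rates of the preview schemes with window $T$ such that, for all $x(0)\in\mathbb R^n$ and $\omega\in\mathcal W$,

- **(S)** the state $x$ is bounded;
- **(R$_\alpha$)** $e^{\alpha t}e(t)\to0$ as $t\to\infty$. ∎

## 3. Solution of the Preview Problem

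Set

$$
s_0=0,\qquad s_i=\chi_1+\dots+\chi_i,\qquad \theta_i=1+\alpha/\chi_i,\qquad \theta_{d+1}=0 .
$$

If $h\ge s_d$, let $d_L=d$. Otherwise, let $j$ be the index with $s_j\le h<s_{j+1}$ and put $d_L=j+(h-s_j)/\chi_{j+1}$. Define

$$
\mathcal R(\alpha)=\sum_{i=1}^d(\theta_i-\theta_{i+1})\min\{h,s_i\}=\min\{h,s_d\}+\alpha d_L . \tag{7}
$$

The second equality is summation by parts. Only break indices contribute to the sum.

### 3.1 A sufficient rate

We first show that it is enough to transmit better and better approximations of $\pi(0)$.

**Proposition 1.** Suppose Assumptions 1 and 3 hold. For every $R>\mathcal R(\alpha)$, there is a preview scheme of rate $R$ and window $0$ that achieves (S) and (R$_\alpha$). Its input is $u=K_xx+u_f$, with $A+BK_x$ Hurwitz and a bounded feedforward term $u_f$. If $d=0$, no bits are needed.

*Proof.* Choose $\alpha'>\alpha$ with $\mathcal R(\alpha')<R$. In this proof, the numbers $\theta_i$ are computed with $\alpha'$. If $d=0$, only Step 3 is needed.

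*Step 1: counting.* Let $\mathcal P_t$ be the partition of $\mathbb R^d$ into dyadic boxes whose $i$-th side is $2^{-\lceil(\chi_i+\alpha')t/\log2\rceil}$. These partitions refine as $t$ increases. Fix a history, and call a box *active* if it contains $\pi(0)$ for some signal with that history. We claim that, uniformly in the history,

$$
\#\{\text{active boxes of }\mathcal P_t\}\le e^{\mathcal R(\alpha')t+o(t)}. \tag{8}
$$

If $h\ge s_d$, this follows from the boundedness of $\pi(0)$.

Otherwise, take $j$ as in the definition of $d_L$ and let $k=\lceil\theta_{j+1}t\rceil$. Two signals that agree on $[0,k)$ satisfy $\pi(0)-\pi'(0)=e^{-Zk}(\pi(k)-\pi'(k))$. By (4), their values of $\pi_i(0)$ differ by at most $e^{\chi_i(\theta_i-\theta_{j+1})t+o(t)}$ box sides. For $i>j$, this number is at most $e^{o(t)}$. There are at most $N(k)$ continuations on $[0,k)$, so the logarithm of the number of active boxes is at most

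$$
\Big(h\theta_{j+1}+\sum_{i\le j}\chi_i(\theta_i-\theta_{j+1})\Big)t+o(t)=\mathcal R(\alpha')t+o(t).
$$

*Step 2: coding.* The active boxes of $\mathcal P_{\ell^2}$, $\ell=1,2,\dots$, form the levels of a tree with root $\mathbb R^d$. Let $n_\ell$ be the number of boxes at level $\ell$. Give the root weight $1$, and give a box $b$ at level $\ell$ the weight

$$
\lambda(b)=\sum_{l\ge\ell}\frac{\#\{\text{active boxes of level } l\text{ inside } b\}}{2^l\,n_l}\ \ge\ \frac1{2^\ell n_\ell}.
$$

The weights of the children $b'$ of a node $b$ sum to at most $\lambda(b)$. By Kraft's inequality, the children have a prefix code with lengths $\lceil\log_2(\lambda(b)/\lambda(b'))\rceil$.

The encoder concatenates the code words along the branch containing $\pi(0)$. The regulator knows the history, and hence the codes. The histories for which a given box is active form a σ-compact set, so a canonical choice of the codes is Borel.

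By telescoping, the first $\ell$ words use at most $\log_2n_\ell+2\ell$ bits. By (8), for all large $t$ the regulator has decoded level $\lceil\sqrt t\,\rceil$ by time $t$. Let $\hat\pi(t)$ be the value at time $t$ of the solution of (5) that starts, at time $0$, from the centre of the latest decoded box. The origin is used until a box has been decoded. Then $\hat\pi(t)$ is available at time $t$, and (4) gives

$$
\|\hat\pi(t)-\pi(t)\|\le c(1+t)^de^{-\alpha't}. \tag{9}
$$

*Step 3: feedback.* In case (a), let

$$
u=D^{-1}(v-Cx-Q\omega),\qquad \xi=\eta_u-\pi ,
$$

so that $e=v$. In case (b), using the left derivative of $Q\omega$, let

$$
u=(CB)^{-1}\big(v-CAx-CP\omega-\tfrac{d}{dt}(Q\omega)\big),\qquad \xi=\operatorname{col}(\eta_u-\pi,e),
$$

so that $\dot e=v$.

In both cases $\dot\xi=A_\xi\xi+B_\xi v$. The pair $(A_\xi,B_\xi)$ is stabilizable, being a quotient of a feedback transform of $(A,B)$. Since $A_\xi$ has no eigenvalue with negative real part, the pair is controllable. Choose $K_\xi$ so that the eigenvalues of $A_\xi+B_\xi K_\xi$ have real parts below $-\alpha'$. Set $v=K_\xi\hat\xi$, where $\hat\xi$ is $\xi$ with $\hat\pi$ in place of $\pi$.

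By (9), $\xi$, $v$ and $e$ are $o(e^{-\alpha t})$. The stable part of (2) has bounded inputs, so $x$ is bounded. The eigenvalues of the resulting matrix $A+BK_x$ are the assigned ones and the stable zeros. ∎

### 3.2 A necessary rate

To obtain a lower bound, we draw $\omega$ from a shift-invariant Borel probability measure $\mu$ on $\mathcal W$. Let $\mathcal F_k=\sigma(w_l:l<k)$.

For random elements of Polish spaces, and a σ-algebra $\mathcal G$ generated by such an element, $I(X;Y\mid\mathcal G)$ denotes conditional mutual information. It is the mean relative entropy of the conditional joint law with respect to the product of the conditional marginals, and it is symmetric in $X$ and $Y$. We use four standard facts.

- **(I1)** $I(X;(Y,Y')\mid\mathcal G)=I(X;Y\mid\mathcal G)+I(X;Y'\mid\mathcal G\vee\sigma(Y))$.
- **(I2)** If $X'$ is $\mathcal G\vee\sigma(X)$-measurable, then $I(X';Y\mid\mathcal G)\le I(X;Y\mid\mathcal G)$. If $X$ takes at most $N$ values, then $I(X;Y\mid\mathcal G)\le\log N$.
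- **(I3)** Suppose an event has probability $p$ under the joint law, and probability $q$ when $X$ and $Y$ are made conditionally independent given $\mathcal G$. Then $I(X;Y\mid\mathcal G)\ge p\log(1/q)-\log2$.
- **(I4)** If $X_j\to X$ in probability, then $\liminf_jI(X_j;Y\mid\mathcal G)\ge I(X;Y\mid\mathcal G)$.

Facts (I1)–(I3) are the chain rule and data processing, see Gray (2011). For (I4), pass to an almost surely convergent subsequence. Then apply the weak lower semicontinuity of relative entropy (Posner, 1975) to the conditional laws, and use Fatou's lemma.

For a break index $i$, let $\pi_{1:i}$ denote the first $i$ components of $\pi$, and define

$$
J_i(\mu)=I(\pi_{1:i}(0);w_0\mid\mathcal F_0).
$$

This is a conditional form of the projection entropy of Feng and Hu (2009). The next proof uses the chain rule as in source coding with feed-forward (Venkataramanan and Pradhan, 2007).

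**Proposition 2.** Suppose Assumptions 1 and 3 hold, $d\ge1$, and $\mu$ is shift-invariant. Fix a window $T$.

(i) Every scheme that achieves (S) and (R$_\alpha$) has rate $R\ge\sum_i(\theta_i-\theta_{i+1})J_i(\mu)$, where the sum is over break indices.

(ii) If $R<J_d(\mu)$, there is $\varepsilon_0>0$ such that every scheme of rate $R$ that achieves (S) has $\limsup_{t\to\infty}\|e(t)\|>\varepsilon_0$ for some $\omega\in\mathcal W$.

*Proof.* Take $x(0)=0$. Let $M_K$ be the string received by the integer time $K$. By (I1) and (I2),

$$
\sum_{k\ge0}I(M_K;w_k\mid\mathcal F_k)\le RK. \tag{10}
$$

By (S), the function $\tilde\eta=\eta_u-\pi$ is bounded. It solves $\dot{\tilde\eta}=Z\tilde\eta+B_ue$. Hence, whenever $e$ is eventually bounded,

$$
\tilde\eta(t)=-\int_t^\infty e^{Z(t-\tau)}B_u\,e(\tau)\,d\tau . \tag{11}
$$

For $k\ge T$, put $l=\min\{K,k-T\}$. Let $X^{K,k}$ be the value at time $k$ of the solution of (5) that equals $\eta_u(l)$ at time $l$. This vector is $\mathcal F_k\vee\sigma(M_K)$-measurable, and

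$$
X^{K,k}-\pi(k)=e^{Z(k-l)}\tilde\eta(l). \tag{12}
$$

(i) By (11), $e^{\alpha t}\tilde\eta(t)\to0$ for every $\omega$. Fix a break index $i$ and $\epsilon\in(0,1/2)$, and consider the range

$$
\epsilon K\le k\le(1-\epsilon)\theta_iK. \tag{13}
$$

For every $\omega$, the first $i$ components of (12) tend to zero as $K\to\infty$, uniformly over this range. Indeed, if $l=k-T$, the right-hand side of (12) is $e^{ZT}\tilde\eta(k-T)$. If $l=K$, then by (4) these components are at most

$$
c(1+k)^de^{\chi_i(k-K)}\|\tilde\eta(K)\|\le c(1+k)^de^{-\epsilon\theta_i\chi_iK}\,e^{\alpha K}\|\tilde\eta(K)\| .
$$

Let $J'<J_i(\mu)$. For all large $K$ and all $k$ in (13),

$$
I(M_K;w_k\mid\mathcal F_k)\ge I(X^{K,k}_{1:i};w_k\mid\mathcal F_k)\ge J'. \tag{14}
$$

The first inequality is (I2). Suppose the second failed along a sequence of pairs $(K,k)$ with $K\to\infty$. By shift invariance, $X^{K,k}_{1:i}\circ\mathcal S^{-k}$ converges in probability to $\pi_{1:i}(0)$ along that sequence, and this contradicts (I4).

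For each break index $i$, use (14) for those $k$ in (13) that exceed $(1-\epsilon)\theta_{i+1}K$. These ranges are disjoint. Insert the bounds in (10), divide by $K$, and let $K\to\infty$. Letting $\epsilon\to0$ and $J'\uparrow J_i(\mu)$ proves (i).

(ii) Choose $J'$ with $R<J'<J_d(\mu)$. By (I4), there is $\epsilon_1>0$ such that $\mu(\|X-\pi(0)\|>\epsilon_1)<\epsilon_1$ implies $I(X;w_0\mid\mathcal F_0)\ge J'$.

Suppose $\limsup\|e\|\le\varepsilon_0$ for all $\omega$. Then (11) gives $\limsup\|e^{ZT}\tilde\eta\|\le c\varepsilon_0$, with $c$ independent of the scheme. Take $\varepsilon_0$ with $c\varepsilon_0<\epsilon_1$. By (12), there is $k_0$ such that $I(M_K;w_k\mid\mathcal F_k)\ge J'$ whenever $k_0\le k\le K$. Now (10) gives $R\ge J'$, a contradiction. ∎

### 3.3 The information carried by an unstable zero

It remains to bound $J_i(\mu)$ from below. Call a random vector $X$ *recursive* if $X\circ\mathcal S=MX+\phi(w_0)$ for some invertible matrix $M$ and Borel map $\phi$. By (5), $\pi_{1:i}(0)$ is recursive for every break index $i$. A finite list of recursive vectors is again recursive.

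In Lemmas 1–3 we fix a recursive vector $X^0$, possibly empty, which represents the zeros already treated. Put $\mathcal G_k=\mathcal F_k\vee\sigma(X^0)$. Recursiveness gives

$$
\mathcal G_k=\mathcal S^{-k}\mathcal G_0=\mathcal G_0\vee\sigma(w_0,\dots,w_{k-1}).
$$

**Lemma 1.** Let $X$ be recursive, and let $Y$ be a $\mathcal G_0\vee\sigma(X)$-measurable random vector. Suppose that

(i) the conditional law of $Y$ given $\mathcal G_0$ is almost surely absolutely continuous;

(ii) for each $k$, $Y-Y_k\in\Gamma_k$, where $Y_k$ is a Borel function of $w_0,\dots,w_{k-1}$ and $\Gamma_k$ is a deterministic Borel set of volume at most $e^{-\chi k+o(k)}$.

Then $I(X;w_0\mid\mathcal G_0)\ge\chi$.

*Proof.* Write $W=(w_0,\dots,w_{k-1})$. Given $\mathcal G_l$, the vectors $X$ and $X\circ\mathcal S^l$ determine each other. By (I1), (I2) and shift invariance,

$$
I(Y;W\mid\mathcal G_0)\le I(X;W\mid\mathcal G_0)=\sum_{l=0}^{k-1}I(X\circ\mathcal S^l;w_l\mid\mathcal G_l)=k\,I(X;w_0\mid\mathcal G_0).
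$$

Let $f$ be the conditional density of $Y$ given $\mathcal G_0$, and let $p_a=\mu(f(Y)\le a)$. The event $\{Y-Y_k\in\Gamma_k,\ f(Y)\le a\}$ has probability $p_a$. When $Y$ and $W$ are made conditionally independent, its probability is at most $a\operatorname{vol}\Gamma_k$. By (I3),

$$
I(Y;W\mid\mathcal G_0)\ge p_a(\chi k-o(k)-\log a)-\log2 .
$$

Divide by $k$, let $k\to\infty$, and then let $a\to\infty$. ∎

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, with real dimension $\kappa$. Let $U_{\mathbb K}$ be the set of $\zeta=(z,g)\in\mathbb K\times\mathbb K^{1\times\nu}$ with $\operatorname{Re}z>0$, and define

$$
F(\zeta)=g\int_0^\infty e^{-z\tau}\omega(\tau)\,d\tau .
$$

This function is $\mathbb K$-analytic in $\zeta$. Each of its derivatives is bounded on compact sets, uniformly in $\omega$. Moreover,

$$
F(\zeta)=g\int_0^ke^{-z\tau}\omega(\tau)\,d\tau+e^{-zk}\,F(\zeta)\circ\mathcal S^k, \tag{15}
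$$

so $F(\zeta)$ is recursive.

We do not try to prove that $F(\zeta)$ has a density. We show instead that, unless it determines the whole signal, it determines one of its own derivatives that has a density. The next lemma adapts the density argument of Peres and Solomyak (1996). Combining a derivative, a projection argument and an entropy identity is an idea found in Ledrappier (1992).

**Lemma 2.** For almost every $\zeta\in U_{\mathbb K}$, the following holds for every multi-index $\gamma$ and every coordinate $l$. Let $Y=\partial^\gamma F(\zeta)$ and $Y'=\partial_l\partial^\gamma F(\zeta)$. If $\operatorname{Var}(Y'\mid\mathcal G_0\vee\sigma(Y))>0$ almost surely, then the conditional law of $Y$ given $\mathcal G_0$ is almost surely absolutely continuous on $\mathbb K$.

*Proof.* It suffices to fix $\gamma$, $l$ and a compact box $O\subset U_{\mathbb K}$. Let $\tilde\omega$ be a conditionally independent copy of $\omega$ given $\mathcal G_0$, and put $\Delta(\zeta)=Y(\zeta,\omega)-Y(\zeta,\tilde\omega)$. There is a deterministic $c_0>0$ such that $|\partial_l\Delta|\le c_0$ and $|\partial_l^2\Delta|\le c_0$ on $O$.

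For $a,\epsilon>0$, consider the set of $\zeta\in O$ at which $|\Delta|\le\epsilon$ and $|\partial_l\Delta|\ge a$. Freeze all coordinates except the $l$-th, and split its range into convex cells of diameter at most $a/c_0$. If two points $\zeta,\zeta'$ of the set lie in one cell, Taylor's formula gives

$$
2\epsilon\ge|\Delta(\zeta)-\Delta(\zeta')|\ge a|\zeta-\zeta'|-\tfrac{c_0}2|\zeta-\zeta'|^2\ge\tfrac a2|\zeta-\zeta'| .
$$

The set therefore has Lebesgue measure at most $c_a\epsilon^\kappa$, with $c_a$ deterministic. Define

$$
p_j(\zeta,a)=\mathbb P\big(|\Delta(\zeta)|\le2^{1-j},\ |\partial_l\Delta(\zeta)|\ge a\big).
$$

By Fubini's theorem and Fatou's lemma, almost every $\zeta\in O$ satisfies

$$
\liminf_{j\to\infty}2^{j\kappa}p_j(\zeta,a)<\infty\quad\text{for all rational }a>0. \tag{16}
$$

Fix such a $\zeta$. Let $\lambda$ be the conditional law of $Y$ given $\mathcal G_0$, and let $\mathcal D_j\subset\mathbb K$ be the dyadic cube of side $2^{-j}$ containing $Y$. Put $V_j=\operatorname{Var}(Y'\mid\mathcal G_0\vee\sigma(\mathcal D_j))$.

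Given $\mathcal G_0$ and $\mathcal D_j$, the copy of $Y$ falls in $\mathcal D_j$ with probability $\lambda(\mathcal D_j)$. Given this event as well, $Y'$ and its copy are independent and identically distributed, so $|\partial_l\Delta|^2$ has mean $2V_j$. The conditional probability of $|\partial_l\Delta|\ge a$ is then at least $(2V_j-a^2)_+/c_0^2$. Thus

$$
c_0^2\,2^{j\kappa}p_j(\zeta,a)\ge\mathbb E\big[2^{j\kappa}\lambda(\mathcal D_j)\,(2V_j-a^2)_+\big].
$$

By martingale convergence, $V_j\to\operatorname{Var}(Y'\mid\mathcal G_0\vee\sigma(Y))$ almost surely, and this limit is positive by hypothesis. Fatou's lemma and (16), for all rational $a$, now give $\liminf_j2^{j\kappa}\lambda(\mathcal D_j)<\infty$ almost surely. This dyadic density tends to infinity almost everywhere with respect to the singular part of $\lambda$. Hence the singular part vanishes. ∎

**Lemma 3.** Suppose $\mu$ is ergodic. For almost every $\zeta=(z,g)\in U_{\mathbb K}$, at least one of the following holds:

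(i) $\omega$ is $\mathcal G_0\vee\sigma(F(\zeta))$-measurable;

(ii) $I(F(\zeta);w_0\mid\mathcal G_0)\ge\kappa\operatorname{Re}z$.

*Proof.* Take $\zeta$ as in Lemma 2, and suppose (i) fails. Put $\mathcal H_k=\mathcal G_k\vee\sigma(F(\zeta))$, so that $\mathcal H_0\subset\mathcal H_1=\mathcal S^{-1}\mathcal H_0$.

The derivatives of $F$ at $\zeta$ determine the Laplace transform of $\omega|_{[0,\infty)}$. Together with the history, they therefore determine $\omega$. Hence some derivative $Y'=\partial^\beta F(\zeta)$ is not $\mathcal H_0$-measurable. Choose $\beta$ of least order. Then $\beta\ne0$, and we can write $\partial^\beta=\partial_l\partial^\gamma$ with $Y=\partial^\gamma F(\zeta)$ being $\mathcal H_0$-measurable.

We claim that $V=\operatorname{Var}(Y'\mid\mathcal H_0)$ is positive almost surely. Apply $\partial^\beta$ to (15) with $k=1$. The shifted derivatives of lower order are $\mathcal H_1$-measurable, so $Y'-e^{-z}\,Y'\circ\mathcal S$ is $\mathcal H_1$-measurable. By the law of total variance,

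$$
V\ge\mathbb E[\operatorname{Var}(Y'\mid\mathcal H_1)\mid\mathcal H_0]=e^{-2\operatorname{Re}z}\,\mathbb E[V\circ\mathcal S\mid\mathcal H_0].
$$

Thus $\{V=0\}\subset\mathcal S^{-1}\{V=0\}$ up to a null set. By ergodicity, $\{V=0\}$ has probability zero or one. Probability one would make $Y'$ measurable with respect to $\mathcal H_0$, so the claim holds.

Since $\mathcal G_0\vee\sigma(Y)\subset\mathcal H_0$, it follows that

$$
\operatorname{Var}(Y'\mid\mathcal G_0\vee\sigma(Y))\ge\mathbb E[V\mid\mathcal G_0\vee\sigma(Y)]>0\quad\text{almost surely.}
$$

By Lemma 2, $Y$ satisfies hypothesis (i) of Lemma 1. Applying $\partial^\gamma$ to (15) shows that $Y$ differs from a function of $w_0,\dots,w_{k-1}$ by at most $c(1+k)^{|\gamma|}e^{-k\operatorname{Re}z}$. This is hypothesis (ii) of Lemma 1 with $\chi=\kappa\operatorname{Re}z$. That lemma, with $X=F(\zeta)$, completes the proof. ∎

Let $h_\mu=I(w_0;w_0\mid\mathcal F_0)$. When each history has finitely many possible next segments, this is the conditional entropy $H_\mu(w_0\mid\mathcal F_0)$.

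**Proposition 3.** Suppose Assumption 1 holds and $\mu$ is ergodic. For Lebesgue-almost every pair $(A_z,G)$ and every break index $i$,

$$
J_i(\mu)\ge\min\{h_\mu,s_i\}.
$$

*Proof.* Fix fields $\mathbb K_1,\dots,\mathbb K_q$, of real dimensions $\kappa_1,\dots,\kappa_q$. For $\zeta_j=(z'_j,g_j)\in U_{\mathbb K_j}$, put

$$
J(\zeta_1,\dots,\zeta_q)=I\big((F(\zeta_1),\dots,F(\zeta_q));w_0\mid\mathcal F_0\big).
$$

By (I4), this function is lower semicontinuous, hence Borel. We show by induction on $q$ that, almost everywhere,

$$
J(\zeta_1,\dots,\zeta_q)\ge\min\Big\{h_\mu,\sum_{j=1}^q\kappa_j\operatorname{Re}z'_j\Big\}. \tag{17}
$$

The case $q=0$ is trivial. Fix $\zeta_1,\dots,\zeta_{q-1}$ satisfying (17), and apply Lemma 3 with $X^0=(F(\zeta_1),\dots,F(\zeta_{q-1}))$. In case (i), fact (I2) gives $J(\zeta_1,\dots,\zeta_q)\ge h_\mu$. In case (ii), fact (I1) gives

$$
J(\zeta_1,\dots,\zeta_q)\ge J(\zeta_1,\dots,\zeta_{q-1})+\kappa_q\operatorname{Re}z'_q .
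$$

So (17) holds for almost every $\zeta_q$, and Fubini's theorem completes the induction.

The matrices $A_z$ with simple spectrum off the imaginary axis form an open set of full measure. Near any of them, the eigenvalues and left eigenvectors can be chosen smoothly. Select unstable eigenvalues $z'_1,\dots,z'_q$, at most one from each conjugate pair, with left eigenvectors $\ell_j$. Take $\mathbb K_j=\mathbb R$ and $\ell_j$ real if $z'_j$ is real, and $\mathbb K_j=\mathbb C$ otherwise. Set $\zeta_j=(z'_j,\ell_jG)$.

The map $(A_z,G)\mapsto(\zeta_1,\dots,\zeta_q)$ is a submersion. Indeed, the eigenvalues can be moved independently by changing $A_z$, and for fixed $A_z$ the rows $\ell_jG$ can be moved independently by changing $G$. Submersions pull null sets back to null sets. Hence, for almost every $(A_z,G)$, inequality (17) holds for every selection.

For a break index $i$, select representatives of $z_1,\dots,z_i$. By (6), $(F(\zeta_j))_j$ is an invertible real-linear image of $\pi_{1:i}(0)$, and the sum in (17) equals $s_i$. ∎

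### 3.4 The data-rate theorem

The last ingredient is an ergodic measure of large entropy. The following variational principle is of the kind obtained for preimage entropy by Wu and Zhu (2021). Its proof follows the method of Misiurewicz (1976).

**Lemma 4.** Every separated set $\mathcal V$ carries an ergodic measure $\mu$ with $h_\mu\ge h(\mathcal V)$.

*Proof.* Here $N(k)$ refers to $\mathcal V$. It is finite, by separation and compactness. For a probability measure $\lambda$ on $\mathcal V$, write $H^q(\lambda)=H_\lambda(w_0,\dots,w_{q-1}\mid\mathcal F_0)$.

Let $\lambda_k$ be uniform on $N(k)$ signals that share a history and differ pairwise on $[0,k)$. Put $\mu_k=\frac1k\sum_{l=0}^{k-1}\mathcal S^l_*\lambda_k$. The numbers $a_l=H_{\lambda_k}(w_l\mid\mathcal F_l)$ lie in $[0,\log N(1)]$, and $a_0+\dots+a_{k-1}=\log N(k)$. By concavity of conditional entropy and the chain rule,

$$
H^q(\mu_k)\ge\frac1k\sum_{l=0}^{k-1}\sum_{i=0}^{q-1}a_{l+i}\ge\frac qk\big(\log N(k)-q\log N(1)\big).
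$$

Along a subsequence, $\mu_k$ converges weakly to a shift-invariant measure $\mu$.

Fix $q$. Let $\mathcal A$ be a finite partition of the set of restrictions $\omega|_{[0,q+L)}$ into cells of $L^2$-diameter less than $\rho$ with $\mu$-null boundaries. By repeated use of separation, the history and the cell of $\mathcal A$ determine $w_0,\dots,w_{q-1}$. Let $\mathcal B_j$ be increasing finite partitions of the set of histories that generate $\mathcal F_0$ and have $\mu$-null boundaries. Then

$$
H^q(\mu_k)\le H_{\mu_k}(\mathcal A\mid\mathcal F_0)\le H_{\mu_k}(\mathcal A\mid\mathcal B_j).
$$

Letting $k\to\infty$ along the subsequence, and then $j\to\infty$, yields

$$
q\,h(\mathcal V)\le H_\mu(\mathcal A\mid\mathcal F_0)\le H^{q+L}(\mu)=(q+L)h_\mu .
$$

Since $q$ is arbitrary, $h_\mu\ge h(\mathcal V)$.

By Birkhoff's theorem for $\mathcal S^{-1}$, the ergodic component of $\omega$ is a function of its history. Hence $h_\mu$ is the average of the corresponding entropies of the ergodic components of $\mu$, and one of these is at least $h(\mathcal V)$. ∎

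We can now solve Problem 1.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For each size of $A_z$, there is a Lebesgue-null set $\mathcal N$ of pairs $(A_z,G)$, depending only on $\mathcal W$, with the following property. If system (1) satisfies Assumption 3 and $(A_z,G)\notin\mathcal N$, then, for every window $T$ and every $\alpha\ge0$,

$$
R_T^*(\alpha)=\min\Big\{h,\ \sum_{i=1}^d\operatorname{Re}z_i\Big\}+\alpha\,d_L . \tag{18}
$$

Moreover, for each $R<R_T^*(0)$ there is $\varepsilon_0>0$ such that every scheme of rate $R$ and window $T$ that achieves (S) has $\limsup_{t\to\infty}\|e(t)\|>\varepsilon_0$ for some $\omega\in\mathcal W$. For fixed $B,C,D,Q$, the pairs $(A,P)$ with $(A_z,G)\in\mathcal N$ form a null set.

*Proof.* Proposition 1 gives $R_T^*(\alpha)\le\mathcal R(\alpha)$, which settles the case $d=0$.

By Assumption 2 and Lemma 4, there are ergodic measures $\mu_j$ on $\mathcal W$ with $\sup_jh_{\mu_j}\ge h$. Let $\mathcal N$ be the union of their exceptional sets in Proposition 3. Outside $\mathcal N$, Proposition 2(i) gives, for every $j$,

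$$
R_T^*(\alpha)\ge\sum_{i=1}^d(\theta_i-\theta_{i+1})\min\{h_{\mu_j},s_i\}.
$$

Taking the supremum over $j$ and using (7) proves (18).

If $R<\min\{h,s_d\}$, then $R<J_d(\mu_j)$ for some $j$, and Proposition 2(ii) applies. The last assertion holds because $(A,P)\mapsto(A_z,G)$ is affine and onto. ∎

Niu et al. (2026, Proposition 2) show that minimum phase is sufficient for non-resonance. Theorem 1 shows that minimum phase is generically necessary for regulation when the generator is not known in advance.

**Corollary 1.** Suppose the hypotheses of Theorem 1 hold, with $(A_z,G)\notin\mathcal N$, and let $h>0$. A regulator that uses only a finite preview window can achieve (S) and (R$_0$) if and only if the plant is minimum phase.

*Proof.* Such a regulator is a scheme of rate zero. If $d=0$, Proposition 1 provides one. If $d\ge1$, then $R_T^*(0)>0$ by (18). ∎

**Remark 1.** The null set cannot be removed. Let each segment of a scalar signal be, freely, the indicator of $[0,1/3)$ or of $[1/3,1)$, so that $h=\log2$. Let the plant have the single unstable zero $z=3\log\varphi$, where $\varphi$ is the golden ratio. Since $1-\varphi^{-1}=\varphi^{-1}-\varphi^{-3}$, the two pulses have the same integral against $e^{-z\tau}$. Hence $\pi(0)$ is the same for all signals, and $\pi$ can be computed causally from (5). Step 3 in the proof of Proposition 1 then gives $R_T^*(\alpha)=0$, whereas $\mathcal R(\alpha)\ge\log2$.

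Such coincidences disappear when the timing of the pulses varies continuously. Let $p$ be either the PWM pulse or the triangular pulse,

$$
p(\tau,\delta)=\mathbf 1_{[0,\delta)}(\tau)\qquad\text{or}\qquad p(\tau,\delta)=\min\Big\{\frac\tau\delta,\frac{1-\tau}{1-\delta}\Big\}.
$$

**Theorem 2.** Suppose Assumptions 1 and 3 hold. Suppose that, for some $\bar\omega,v\in\mathbb R^\nu$ and $0<\delta_-<\delta_+<1$, the set $\mathcal W$ contains all signals with segments

$$
w_k=\bar\omega+v\,p(\cdot,\delta_k),\qquad \delta_k\in[\delta_-,\delta_+].
$$

If $(Z,G_uv)$ is controllable, then, for every window $T$ and every $\alpha\ge0$,

$$
R_T^*(\alpha)=\sum_{i=1}^d(\operatorname{Re}z_i+\alpha).
$$

*Proof.* Here $h=\infty$, so Proposition 1 gives the upper bound. For the lower bound, assume $d\ge1$, and let $\mu$ be the law under which the $\delta_k$ are independent and uniform on $[\delta_-,\delta_+]$. Up to an additive constant,

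$$
\pi(0)=-\sum_{k\ge0}e^{-Zk}y(\delta_k),\qquad y(\delta)=\int_0^1e^{-Z\tau}G_uv\,p(\tau,\delta)\,d\tau ,
$$

and $y$ is real-analytic on $(0,1)$.

We claim that the vectors $y'(\delta)$, $\delta\in(\delta_-,\delta_+)$, span $\mathbb R^d$. Otherwise, $\ell y$ is constant for some row vector $\ell\ne0$. Put $\phi(\tau)=\ell e^{-Z\tau}G_uv$. For the PWM pulse, $(\ell y)'=\phi$. For the triangular pulse, the second derivative of $\delta(1-\delta)\,\ell y(\delta)$ is $-\phi(\delta)$. In both cases $\phi$ is constant. Since $\phi(\tau)\to0$ as $\tau\to\infty$, it vanishes identically, which contradicts controllability.

We can therefore choose $\delta_0,\dots,\delta_{d-1}$ successively so that the vectors $e^{-Zk}y'(\delta_k)$ are linearly independent. The Jacobian determinant of the sum of the first $d$ terms of $\pi(0)$ is thus a non-zero analytic function, and it is non-zero almost everywhere. It follows that this sum has an absolutely continuous law. It is independent of the remaining terms and of the history. Hence each $\pi_{1:i}(0)$ has an absolutely continuous conditional law given $\mathcal F_0$.

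Let $i$ be a break index, and let $Z_i$ be the leading $i\times i$ block of $Z$. Then $\pi_{1:i}(0)$ differs from a function of $w_0,\dots,w_{k-1}$ by $e^{-Z_ik}\pi_{1:i}(k)$, which lies in a deterministic set of volume at most $ce^{-s_ik}$. Lemma 1, with $X=Y=\pi_{1:i}(0)$ and $X^0$ empty, gives $J_i(\mu)\ge s_i$. By Proposition 2(i),

$$
R_T^*(\alpha)\ge\sum_{i=1}^d(\theta_i-\theta_{i+1})s_i=\sum_{i=1}^d(\chi_i+\alpha). \qquad ∎
$$

**Remark 2.** The required rate can be far below the rate needed to describe the generator. A 100 kHz PWM signal with 8-bit duty cycles carries $8\times10^5$ bit/s. If the plant satisfies Assumption 3 and has a single unstable zero at $10^4$ rad/s, Proposition 1 shows that any rate above $10^4/\log2\approx1.45\times10^4$ bit/s suffices for asymptotic regulation.

## 4. Conclusion

We have determined how much advance information about a non-smooth non-periodic signal is needed for output regulation. For the bounded signal families considered, and for almost every square plant of relative degree zero or one, the threshold is the smaller of the signal entropy and the sum of the real parts of the unstable zeros. The extra cost of exponential convergence is given by a Kaplan–Yorke dimension. For continuously modulated PWM and triangular waves that excite all unstable zeros, no exceptional set is needed.

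The results assume a known plant, exact measurements, a noiseless channel, and an encoder that knows the whole signal. They do not decide whether the threshold rate itself is attained, and they do not describe the exceptional set of Theorem 1.
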